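\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rootrank}{\operatorname{rank}_{\surd}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{A dimension count for the square root rank\\ of the correlation polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square root rank of a nonnegative matrix is the least rank among its entrywise square roots.
Lee and Wei showed that it is at least $3^{n/3-1}$ for the slack matrix of the correlation polytope.
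We give a simpler proof of their theorem, with no eigenvalues, characteristic polynomials or
conjugation. In any square root of their matrix, the columns are linearly independent over a
subfield of index two, so the rank is at least half the number of columns. Applied to other
facets, the same count gives the bound $2^{n-1}$ for $n\ge6$, and the exact value $2^n$ for large $n$.
\end{abstract}

\section{Introduction}
A square root of a nonnegative matrix $A$ is a real matrix $B$ with $B(i,j)^2=A(i,j)$ for all $i,j$.
The least rank of such a $B$ is called the square root rank of $A$. A lower bound on it has to
hold for every choice of signs in $B$.

Interest in this quantity comes from extended formulations. Yannakakis \cite{Yan91} showed that the
size of the smallest linear program projecting to a polytope is the nonnegative rank of its slack
matrix. Gouveia, Parrilo and Thomas \cite{GPT13} showed that the positive semidefinite (PSD) rank
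plays the same role for semidefinite programs. The square root rank is what the PSD-rank becomes
when the factors must have rank at most one; see the survey of Fawzi et al.\ \cite{FGPRT15}.

The standard test case is the correlation polytope $\COR_n$. Fiorini et al.\ \cite{FMPTW12} proved
that its slack matrix has nonnegative rank $2^{\Omega(n)}$, and Lee, Raghavendra and Steurer
\cite{LRS15} proved that it has PSD-rank $2^{n^{\Omega(1)}}$. Recent work of Pelleriti and Pokutta
\cite{PP26}, building on Kothari and Lin \cite{KL26}, gives PSD-rank $2^{\Omega(n)}$ already for
certain stable set polytopes, which are projections of faces of $\COR_n$. These PSD-rank bounds
carry over to the square root rank, but they rest on long analytic arguments.

Lee and Wei \cite{LW14} found a direct algebraic argument for the square root rank. They exhibited
an $N$-by-$N$ submatrix $P_n$ of the slack matrix whose square root rank is at least
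$\lceil N/2\rceil\ge 3^{n/3-1}$. Their proof, the simplest we know of in the literature, rescales a
square root of $P_n$ to the form $\sqrt p\,I+C$, where $p$ is a prime and $C$ has entries in a
field $\F$ that does not contain $\sqrt p$. It identifies the kernel with an eigenspace of $C$ and
bounds the geometric multiplicity by the algebraic one. Finally, it uses polynomial division to show
that $\sqrt p$ and $-\sqrt p$ are roots of equal multiplicity of the characteristic polynomial.

We prove the same theorem with none of these steps. Each row of a square root of $P_n$ has exactly
one entry outside $\F$, the diagonal one, and no linear relation over $\F$ can cancel it. So the
columns are independent over $\F$, and allowing $\sqrt p$ as a scalar can at most halve the
dimension of their span.

The matrix $P_n$, and the idea of separating its diagonal from the other entries by a single prime,
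are due to Lee and Wei. They in turn credit an example of Fawzi et al.\ \cite{FGPRT15} that has
distinct primes on the diagonal. Our contribution is to replace the spectral argument by the
textbook rule for dimensions in a field extension. The whole proof consists of Fact~\ref{ft:field},
Theorem~\ref{thm:rank} and the check in Theorem~\ref{thm:main}, and the only result it quotes is
Bertrand's postulate. What follows Theorem~\ref{thm:main} are by-products: stronger bounds for the
whole slack matrix, and a proof of the extension in \cite[Section~4]{LW14} that needs no
anticommuting matrices.

\section{Preliminaries}

\subsection{Notations and definitions}
We write $\circ$ for the entrywise product, $\sqrt A$ for the nonnegative square root of $A$, and
\[
\rootrank(A)=\min\{\rank(B): B\circ B=A\}.
\]
This quantity cannot increase on passing to a submatrix, and it is unchanged by scaling rows by
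positive numbers. Recall that a matrix has the same rank over every field containing its entries.

For $x,y\in\{0,1\}^n$, let $|x|$ be the Hamming weight and $x\oplus y$ the bitwise sum modulo $2$.
The polytope $\COR_n$ has the $2^n$ vertices $yy^T$ with $y\in\{0,1\}^n$. An affine function of
$yy^T$ is the same as a polynomial function of degree at most two on $\{0,1\}^n$, which we call a
\emph{quadratic}. A nonzero nonnegative quadratic $f$ defines a facet exactly when every quadratic
vanishing on the zeros of $f$ is a scalar multiple of $f$. The \emph{slack matrix} $S_n$ has one row
$(f(y))_{y\in\{0,1\}^n}$ for each facet.

\subsection{Basic facts about primes}
The first fact is needed only to estimate the size of our matrices.

\begin{fact}[Bertrand's postulate]\label{ft:bertrand}
For every integer $m\ge2$ there is a prime $q$ with $m<q<2m$. If $m\ge4$, there is one with
$m<q<2m-2$.
\end{fact}

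The second is classical \cite{Bes40}, and a version of it is quoted without proof in \cite{LW14}.
We include a form of the usual inductive proof.

\begin{fact}\label{ft:field}
Let $p$ be a prime, and let $\F\subseteq\R$ be the field generated by the square roots of the
positive integers not divisible by $p$. Then $\sqrt p\notin\F$.
\end{fact}

\begin{proof}
We show by induction on $t$ that $\sqrt{pm}\notin\Q(\sqrt{m_1},\dots,\sqrt{m_t})$ for all positive
integers $m,m_1,\dots,m_t$ not divisible by $p$. For $t=0$ this holds because $pm$ is not a square.
Suppose that $\sqrt{pm}-b\sqrt{m_t}=a$ with $a,b\in\E=\Q(\sqrt{m_1},\dots,\sqrt{m_{t-1}})$. If
$b=0$ then $\sqrt{pm}\in\E$. If $b\ne0$ then squaring gives $\sqrt{pmm_t}\in\E$. Both contradict
the induction hypothesis.
\end{proof}

\section{Square root rank of the correlation polytope}
We begin with a criterion that depends only on which entries of a matrix are divisible by a prime.

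\begin{theorem}\label{thm:rank}
Let $p$ be a prime and $A$ an $N$-by-$N$ matrix of nonnegative integers. Suppose that every diagonal
entry is divisible by $p$ but not by $p^2$, and that no nonzero off-diagonal entry is divisible
by $p$. Then $\rootrank(A)\ge\lceil N/2\rceil$.
\end{theorem}

\begin{proof}
Let $B\circ B=A$, let $\F$ be as in Fact~\ref{ft:field}, and let $\K=\F(\sqrt p)=\F+\sqrt p\,\F$.
The off-diagonal entries of $B$ lie in $\F$. Each diagonal entry is $\sqrt p$ times a nonzero
element of $\F$, so it lies in $\K\setminus\F$.

The columns of $B$ are linearly independent over $\F$. Indeed, if $Bc=0$ with $c\in\F^N$ and
$c_i\ne0$, then row $i$ gives the contradiction
\[
B(i,i)=-\frac1{c_i}\sum_{j\ne i}B(i,j)\,c_j\in\F .
\]
The span of the columns over $\K$ has dimension $\rank(B)$ over $\K$, and hence dimension
$2\rank(B)$ over $\F$. Therefore $N\le2\rank(B)$.
\end{proof}

\subsection{Application to the correlation polytope}
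The following facets were found by Padberg. They serve only to locate our matrices inside $S_n$.

\begin{fact}[\cite{Pad89}]\label{ft:facets}
For $x\in\{0,1\}^n$ and an integer $1\le\alpha\le|x|-2$, the quadratic
$y\mapsto(x^Ty-\alpha)(x^Ty-\alpha-1)$ defines a facet of $\COR_n$. If $f$ defines a facet, then so
does its \emph{switching} $y\mapsto f(x\oplus y)$, for every $x\in\{0,1\}^n$.
\end{fact}

\begin{definition}[\cite{LW14}]
Let $p$ be the least prime minimizing $|p-n/2|$. The matrix $P_n$ has rows and columns indexed by
the $N=\binom n{p+1}$ strings in $\{0,1\}^n$ of weight $p+1$, and entries
\[
P_n(x,y)=(x^Ty-1)(x^Ty-2).
\]
\end{definition}

Taking $\alpha=1$ shows that $P_n$ is a submatrix of $S_n$. It is empty for $n\le2$, so we state
the theorem of Lee and Wei for $n\ge3$.

\begin{theorem}\label{thm:main}
For every $n\ge3$,
\[
\rootrank(P_n)\ge\left\lceil\frac N2\right\rceil\ge3^{n/3-1}.
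\]
\end{theorem}

\begin{proof}
The diagonal entries of $P_n$ equal $p(p-1)$. Off the diagonal, $0\le x^Ty\le p$. If $x^Ty\ge1$, the
entry is zero or a product of two positive integers less than $p$. If $x^Ty=0$, the entry is $2$; in
this case $n\ge2(p+1)\ge6$, so $p$ is odd. Thus Theorem~\ref{thm:rank} gives the first inequality.

It remains to estimate $N$. For $n=3,4,5$ we have $\lceil N/2\rceil=1,2,5$, which is enough.
Otherwise write $n=3m+r$ with $m\ge2$ and $r\in\{0,1,2\}$. The interval $(m,n-m)$ is centered at
$n/2$ and contains a prime by Fact~\ref{ft:bertrand}, so it contains $p$. Hence
\[
N\ge\binom nm\ge3^{m-1}(3+r)\ge3^{m-1}\cdot2\cdot3^{r/3}=2\cdot3^{n/3-1},
\]
where the second step counts the sets with one element in each of $m-1$ triples and one among the
remaining $3+r$ points.
\end{proof}

If one wants a bound only for $S_n$, switching removes the binomial estimate and gives a better
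result.

\begin{corollary}\label{cor:half}
For every $n\ge6$ we have $\rootrank(S_n)\ge2^{n-1}$.
\end{corollary}

\begin{proof}
Choose a prime $p$ with $n/2+1\le p\le n-1$: take $p=5$ if $n=6$, and otherwise use
Fact~\ref{ft:bertrand} with $m=\lceil n/2\rceil$. By Fact~\ref{ft:facets}, $S_n$ contains the
$2^n$-by-$2^n$ matrix with entries $(p-|x\oplus y|)(p-1-|x\oplus y|)$. Its diagonal entries are
$p(p-1)$, and elsewhere both factors have absolute value less than $p$. Apply
Theorem~\ref{thm:rank}.
\end{proof}

\section{An extension to sums of squares}
Lee and Wei also studied decompositions of $P_n$ into $d^2$ entrywise squares of matrices of the
form $C\circ\sqrt{P_n}$, with $C$ rational. By tensoring with anticommuting matrices, they showed
that one of these matrices has rank at least $N/(2d^2)$ \cite[proof of Theorem~13]{LW14}. Our count
works for rectangular matrices, so we can simply stack the terms.

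\begin{theorem}\label{thm:extension}
Let $A$ be as in Theorem~\ref{thm:rank}. Suppose that $A=\sum_{j=1}^{\ell}B_j\circ B_j$, where
$B_j=C_j\circ\sqrt A$ and each $C_j$ is rational. Then $\sum_{j=1}^{\ell}\rank(B_j)\ge N/2$.
\end{theorem}

\begin{proof}
Stack $B_1,\dots,B_\ell$ into an $\ell N$-by-$N$ matrix $B$ over $\K$. For each $i$, some $B_j(i,i)$
is nonzero, and it is then the only entry of its row outside $\F$. As before, the columns of $B$ are
independent over $\F$, and so $N\le2\rank(B)\le2\sum_j\rank(B_j)$.
\end{proof}

\section{Perspective}
Our proof shares the limitation of the original one: it does not bound the PSD-rank. The matrix
$[x^Ty(x^Ty-1)]$ on strings of weight $p$ satisfies the hypothesis of Theorem~\ref{thm:rank}, yet
its nonnegative rank is at most $\binom n2$ \cite[Proposition~15]{LW14}.

The factor $1/2$ in Theorem~\ref{thm:rank} is also best possible. The well-known symmetric
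conference matrix $C$ of order $6$ has zero diagonal, entries $\pm1$ elsewhere, and $C^2=5I$. Thus
$\sqrt5\,I+C$ has rank $3$, while its entrywise square satisfies the hypothesis with $p=5$.

For the whole slack matrix, however, the factor can be removed by repeating the count with many
primes. We use inequalities of hypermetric type, and verify that they define facets by a standard
lifting argument (see \cite{DL97} for both).

\begin{proposition}
For all sufficiently large $n$ we have $\rootrank(S_n)=2^n$.
\end{proposition}

\begin{proof}
Let $h=\lfloor n/4\rfloor$ and write $y=(u,v)$, where $u$ has $2h+1$ bits. For large $n$, the
interval $[n,n^2/9]$ contains more than $n$ primes, by the prime number theorem, and each such prime
$p$ satisfies $n-2h-1\le p-2\le h(n-2h-1)$. So we can give the bits of $v$ weights
$w_j\in\{1,\dots,h\}$ with sum $p-2$. Set
\[
f_p(y)=(z-1)(z-2),\qquad\text{where } z=|u|-w^Tv .
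\]

We claim that $f_p$ defines a facet. Let $g$ be a quadratic vanishing on its zeros. By
Fact~\ref{ft:facets} for $\COR_{2h+1}$, after subtracting a multiple of $f_p$ we may assume that
$g(u,0)=0$ for all $u$. Then $g=\sum_jv_jL_j(u)+\sum_{i<j}c_{ij}v_iv_j$ with each $L_j$ affine.
Taking $v$ to be the unit vector $e_j$ shows that $L_j$ vanishes on all strings of the two
consecutive weights $w_j+1$ and $w_j+2\le2h+1$, so $L_j=0$. Taking $v=e_i+e_j$ and
$|u|=w_i+w_j+1\le2h+1$ then gives $c_{ij}=0$. This proves the claim.

The form $z$ attains its minimum $2-p$ at a single point $y_0$, where $f_p=p(p-1)$. Elsewhere
$3-p\le z\le p$, so both factors of $f_p$ have absolute value less than $p$. By switching,
$A_p=[f_p(y_0\oplus x\oplus y)]_{x,y}$ is a block of rows of $S_n$. It satisfies the hypothesis of
Theorem~\ref{thm:rank}, and none of its nonzero entries has a prime factor larger than $p$.

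Now fix a square root of $S_n$ and go through its corresponding blocks $B_p$ in increasing order
of $p$. Let $\F$ and $\K$ be the fields for the current prime $p$. All earlier blocks have entries
in $\F$, so their common kernel has a basis $c_1,\dots,c_d$ in $\F^{2^n}$. Since the columns of
$B_p$ are independent over $\F$, so are the vectors $B_pc_1,\dots,B_pc_d\in\K^{2^n}$. By the count
in Theorem~\ref{thm:rank}, they form a matrix of rank at least $d/2$. Adding $B_p$ therefore leaves
a common kernel of dimension at most $d/2$. We start from $d=2^n$, so after $n+1$ blocks the kernel
is zero, and the square root has full column rank $2^n$.
\end{proof}

\end{document}
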